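\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\sigma_{\mathrm e}}
\newcommand{\so}{\sigma_{\mathrm o}}

\title{Optimal tests of graph homogeneity, cycle counts, and cut distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether a random graph with $n$ vertices is an Erd\H os-R\'enyi graph, against all graphons whose cut distance from the constants is at least $\frac\theta4\sqrt{p(1-p)/n}$, where $p$ is their edge density. We find the limit of the largest power that a test of level $\alpha\le1/2$ can guarantee. It is an explicit function of $\theta$, it equals one if and only if $\theta\ge1$, and it is attained by a test based on centered counts of cycles of length at least four. There is no assumption on rank or smoothness, and $p$ is unknown and may vary subject to $np(1-p)/\log n\to\infty$. Against every fixed graphon, the error probability of the same test has the optimal exponential rate.
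\end{abstract}

\section{Introduction}

Let $G_n$ be a random graph on $n$ vertices, sampled from an unknown graphon $W$. The graph is homogeneous, or an Erd\H os-R\'enyi graph, if $W$ is constant. We ask how much power a test of homogeneity can guarantee if nothing is known about the alternative except its distance from the constants.

Gr\"ubel \cite[Theorem 4]{Gr} compares the density of four-cycles with the fourth power of the edge density. He shows that the resulting test is asymptotically similar and consistent against every fixed non-constant graphon. Consistency comes from the quasirandomness theorem of Chung, Graham and Wilson \cite{CGW}, which had been used for the same purpose in \cite{FR} and \cite{CDB}.

Optimality results are available for block models. For two symmetric blocks the detection threshold was found in \cite{MNS,Ban}, and Banerjee and Ma \cite{BM} construct tests with the exact optimal power below it. For mixed membership models the optimal order of separation is attained by signed polygons \cite{JKL} and by a combination of signed four-cycles with degrees \cite{CK}. Cammarata and Ke \cite[Remark 3]{CK} suggest that longer signed cycles and paths should be combined when the signal-to-noise ratio stays bounded.

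Here we solve the asymptotic maximin problem for the class of all graphons. Separation is measured in the cut distance, in which quasirandomness means closeness to a constant. We obtain the detection boundary $\frac14\sqrt{p(1-p)/n}$ and the exact maximin power at and below it, for dense graphs and for sparse graphs whose degrees grow faster than $\log n$. The optimal test retains both properties in \cite[Theorem 4]{Gr}. In contrast, the test of that theorem guarantees no more than its level at any distance $o(n^{-3/8})$.

The main difficulty is that cycle counts need not be asymptotically normal under unrestricted local alternatives. Rare pairs of vertices with correlated neighborhoods add a Poisson-type term to the four-cycle count, and if no such pair is sampled then the count moves in the wrong direction. We show that the resulting loss of power is outweighed by the chance of seeing such a pair.

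Section~\ref{sec:tools} provides the limit theory. In Section~\ref{sec:main} we define the test and give the main result, Theorem~\ref{thm:main}. We also prove optimality in the sense of Hodges and Lehmann, one of the efficiency concepts whose study is proposed in \cite[Section 6]{Gr}. Section~\ref{sec:families} contains the least favorable alternatives and the comparison with earlier tests, and the last section lists some open points.

\section{Background and tools}\label{sec:tools}

We first fix the notation for graphons, see \cite{Lov}. We then decompose centered subgraph counts and study them under nearly constant graphons. The last subsection introduces the Gaussian problem that appears in the limit.

\subsection{Graphons and cut distance}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Given independent uniform variables $U_i$ and $Y_{\{i,j\}}$, $i,j\in\mathbb N$, the graph $G_n$ on $[n]$ contains the edge $\{i,j\}$ if $Y_{\{i,j\}}\le W(U_i,U_j)$. We write $E_W$ for expectation, and $E_p$ if $W\equiv p$. The measure of a set $R$ is $|R|$, and $\#$ denotes cardinality. Put $d_W(x)=\int W(x,y)\,dy$, $p(W)=\int d_W$, and
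\[
\|F\|_\square=\sup_{R,R'}\Bigl|\iint_{R\times R'}F\Bigr|,\qquad
\delta(W)=\inf_{0\le p\le1}\|W-p\|_\square .
\]

To \emph{delete} a set $R$ with $|R|\le1/2$ means to restrict $W$ to its complement, equipped with the normalized measure. This changes $p(W)$ and $d_W$ by $O(|R|)$ and lowers $\delta(W)$ by at most $2|R|$. Given the set $\{i:U_i\in R\}$, the other vertices span a random graph from the restricted graphon.

A bounded symmetric kernel $F$ acts on $L^2$. Its operator norm is $\|F\|$, the kernel of its $l$th power is $F_l$, and $\|F\|_{(4)}=(\tr F^4)^{1/4}$ is its Schatten norm of order four. A centered indicator function has $L^2$-norm at most $1/2$, so
\begin{equation}\label{eq:cut}
\|F\|_\square\le\tfrac14\|F\|+2\|F1\|_2 .
\end{equation}

\subsection{Centered subgraph counts}

From now on $W$ and a centering constant $p\in(0,1)$ may depend on $n$. Constants $C$ do not depend on $n$, inequalities are meant for large $n$, and `w.h.p.' means with probability tending to one. With $1_e$ the indicator of the edge $e$, put
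\[
v=p(1-p),\quad \xi_e=\frac{1_e-p}{\sqrt v},\quad K=\frac{W-p}{\sqrt v},\quad B=\sqrt n\,K,\quad b=\max\{1,\|B\|\}.
\]
Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $B$, ordered by decreasing modulus, and let $\mu_k=\sum_i\lambda_i^k$.

For $A\subset\mathbb N$ let $\cF_A$ be generated by the $U_i$ and $Y_{\{i,j\}}$ with $i,j\in A$, and let $E_A$ be the conditional expectation given $\cF_A$. If $h$ is $\cF_{[k]}$-measurable then $\Sigma(h)$ is the sum of its relabeled copies over all injections $\phi:[k]\to[n]$. For a graph $H$ on $[k]$ let
\[
h_H=\prod_{e\in E(H)}\xi_e,\qquad Z_H=\Sigma(h_H),\qquad\text{and}\qquad S_k=n^{-k/2}Z_{C_k}.
\]
Here $C_k$ is the cycle on $k$ vertices, always with $k\ge4$. The path on $k$ vertices is $P_k$. We write $Z_H(J)$ for the part of $Z_H$ that comes from injections whose range contains $J$.

We use the orthogonal decomposition
\[
h=\sum_{A\subset[k]}h_A,\qquad h_A=\sum_{A'\subset A}(-1)^{\#(A\setminus A')}E_{A'}h;
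\]
see \cite[Chapter 11]{JanG} and \cite{KR} for its use with a fixed graphon. We have $E_{A'}h_A=0$ unless $A\subset A'$. Two copies of $h_A$ are therefore orthogonal unless the images of $A$ agree, which gives
\begin{equation}\label{eq:var}
E\,\Sigma(h_A)^2\le Cn^{2k-\#A}\,\|E_Ah\|_2^2 .
\end{equation}
For example, let $\hat p$ be the edge density of $G_n$ and let $p=p(W)$. Then $\var(\hat p)\le Cv(n^{-2}+n^{-1}\|K1\|_2^2)$ and $\|K1\|_2^2\le\min\{1,b^2/n\}$, so that
\begin{equation}\label{eq:phat}
\hat p-p=O_P\bigl(\sqrt{v/n}\bigr)\qquad\text{and}\qquad\hat p-p=O_P\bigl(b\sqrt v/n\bigr).
\end{equation}
A hat on $v$, $\xi$, $Z$ or $S$ means that $p$ has been replaced by $\hat p$.

Let $N(x)=n\int K_2(x,y)^2\,dy=\|BK(x,\cdot)\|_2^2$, so that $\int N=\mu_4/n$. We will reduce arbitrary alternatives to ones that satisfy the following conditions:
\[
\text{(A)}\ \ nv\to\infty,\ \ \sup_x|d_W(x)-p|=o(v);\qquad
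\text{(B)}\ \ \mu_4=O(1);\qquad
\text{(C)}\ \ \sup_xN(x)\to0 .
\]
Note that (B) implies $b=O(1)$. The conditional mean of $\xi_{\{1,2\}}^2$ given $U_1=x$, $U_2=y$ is
\[
D(x,y)=1+(1-2p)v^{-1/2}K(x,y),
\]
and $K(x,y)^2\le D(x,y)\le1/v$. Under (A) we thus have, uniformly in $x$ and $y$,
\begin{equation}\label{eq:rows}
\int D(x,y)\,dy\to1,\quad\|K(x,\cdot)\|_2^2\le1+o(1),\quad|K_2(x,y)|\le1+o(1),\quad N(x)\le Cb^2 .
\end{equation}
Put $\Delta_1=D$ and, for $l\ge2$,
\[
\Delta_l(x,y)=n^{l-1}K_l(x,y)^2=n\,\langle K(x,\cdot),B^{l-2}K(y,\cdot)\rangle^2 .
\]
Under (A) it follows that
\begin{equation}\label{eq:Delta}
\begin{gathered}
\int\Delta_1(x,y)\,dy\le C,\qquad\int\Delta_l(x,y)\,dy\le b^{2l-4}N(x)\quad(l\ge2),\\
\sup\Delta_1=o(n),\qquad\sup\Delta_2\le Cn,\qquad\sup\Delta_l\le Cnb^{2l-6}\sup N\quad(l\ge3).
\end{gathered}
\end{equation}
The first lemma shows that estimating $p$ is harmless.

\begin{lemma}\label{lem:plug}
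Assume {\rm(A)}. If $H$ is a disjoint union of $j$ paths on $[k]$, single vertices allowed, then $\|Z_H\|_2\le Cb^{k-j}n^{(k+j)/2}$. For any random variable $\hat p=p+O_P(b\sqrt v/n)$,
\[
\hat S_k=(1+o_P(1))S_k+O_P(b^kn^{-1/2}),\qquad
\hat Z_{P_3}=(1+o_P(1))Z_{P_3}+O_P(b^2n^{3/2}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:var} and the independence of the components, the first claim follows if $n^{k-\#A}\|E_Ah\|_2^2\le Cnb^{2(k-1)}$ for $h=h_{P_k}$. For $A=\emptyset$ the left side is $n\langle1,B^{k-1}1\rangle^2$. A set $A$ with $a\ge1$ elements cuts the path into two end pieces of lengths $s,s'\ge0$ and inner pieces of lengths $l_1,\dots,l_{a-1}$. The left side is then
\[
\int(B^s1)(x_1)^2\,\prod_{i<a}\Delta_{l_i}(x_i,x_{i+1})\;(B^{s'}1)(x_a)^2\,dx .
\]
The last factor is at most $Cnb^{2s'}$ by \eqref{eq:rows}. Integrating over $x_a,\dots,x_1$ with \eqref{eq:Delta} gives the bound.

Next, $\hat\xi_e=(v/\hat v)^{1/2}(\xi_e-\gamma)$ with $\gamma=O_P(b/n)$, and $\hat v/v\to1$ in probability since $b\le C\sqrt n$. Expand the products. Removing $j\ge1$ edges from $C_k$ leaves $j$ paths, and the corresponding term is $O_P(b^kn^{(k-j)/2})$. Removing them from $P_3$ leaves $j+1$ paths, and the term is $O_P(b^2n^{2-j/2})$.
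\end{proof}

\subsection{Cycle counts under nearly constant graphons}

For $h=h_{C_k}$ let $S_k^\circ=n^{-k/2}\Sigma(h_{[k]})$ be the top component of $S_k$. Further, let $Q=\sum_{i\ne j}K_2(U_i,U_j)^2$.

\begin{lemma}\label{lem:exp}
{\rm(a)} If {\rm(A)} holds and $\mu_4\to\infty$, then $S_4/\mu_4\to1$ in probability.

{\rm(b)} Under {\rm(A)--(C)} we have $n^{-2}Z_{P_3}=\|B1\|_2^2+o_P(1)$ and
\[
S_4=\mu_4+S_4^\circ+2(Q-EQ)+o_P(1),\qquad S_k=\mu_k+S_k^\circ+o_P(1)\quad(k\ge5).
\]
\end{lemma}

\begin{proof}
Let $h=h_{C_k}$. We have $ES_k=(1+O(1/n))\mu_k$. A set $A$ with $a\ge1$ elements cuts the cycle into arcs of lengths $l_1,\dots,l_a$. By \eqref{eq:var} the second moment of $n^{-k/2}\Sigma(h_A)$ is at most a constant times
\[
\Gamma_A=\int\prod_{i=1}^a\Delta_{l_i}(x_i,x_{i+1})\,dx,\qquad x_{a+1}=x_1 .
\]
As $\Delta_k(x,x)\le nb^{2k-8}N(x)^2$, we get $\Gamma_A\le b^{2k-8}\mu_4\sup N$ for $a=1$. For $2\le a<k$ choose two different arcs, the first of length $l\ge2$. Bound the factor of the second by its supremum. The remaining arcs form a path. Integrate them out from its ends with \eqref{eq:Delta} until only the first is left, and use $\iint\Delta_l\le b^{2l-4}\mu_4/n$.

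(a) For $k=4$ this yields $\Gamma_A\le Cb^2\mu_4\le C\mu_4^{3/2}$ if $1\le a\le3$. Also $\Gamma_{[4]}=\tr D^4\le(1+\mu_4^{1/4}(nv)^{-1/2})^4$. Hence $\var(S_4)=o(\mu_4^2)$.

(b) Now $\Gamma_A\to0$ for $a=1$. Let $2\le a<k$. If there is an arc of length one, or failing that an arc of length at least three, we take it as the second arc. Its supremum is $o(n)$, so $\Gamma_A\to0$. If all arcs have length two and $a\ge3$, then one integration produces a factor $\sup N$, and again $\Gamma_A\to0$. This leaves $k=4$ with $A=\{1,3\}$ or $\{2,4\}$. For these sets $h_A$ differs from $E_Ah-Eh$ by two components with $a=1$, so each contributes $Q-EQ+o_P(1)$.

The mean of $n^{-2}Z_{P_3}$ is $(1+o(1))\|B1\|_2^2$. Put $g=K1$, so that $\|g\|_2^2\le C/n$ and $\sup|g|\to0$. For $A$ the center, one end, both ends, an edge, and all of $P_3$, the quantity $n^{2-\#A}\|E_Ah_{P_3}\|_2^2$ is at most
\[
n\int g^4,\qquad n\|Kg\|_2^2,\qquad\tr K^4,\qquad C\|g\|_2^2,\qquad C/n,
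\]
respectively. All of these tend to zero.
\end{proof}

The top components are handled by the method of moments. We cannot argue conditionally on the $U_i$, since $W$ may take only the values $0$ and $1$.

\begin{lemma}\label{lem:prod}
Assume {\rm(A)} and {\rm(B)}. Fix a finite list of cycles with vertices in $\mathbb N$ and lengths at least four. Let $L$ be their total length, $w$ the number of vertices covered, and $X$ the product of all $L$ variables $\xi_e$ along them.

{\rm(a)} $E|X|=O(v^{w-L/2})$.

{\rm(b)} Suppose that no vertex lies on more than two of the cycles. Then $EX\to1$ if the cycles coincide in pairs, and $EX\to0$ otherwise.
\end{lemma}

\begin{proof}
Passing to complements if necessary, we assume $p\le1/2$. Let $\kappa=(W+p)/p$. Its row integrals are at most $3$, and $\|\kappa-2\|_{(4)}\le\mu_4^{1/4}(np)^{-1/2}\to0$. By H\"older's inequality for Schatten norms, $\kappa_l\to2^l$ in $L^2$ for $l\ge2$. In particular $\tr\kappa^k=O(1)$ for $k\ge4$. In the same way $\tr D^k\to1$.

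For $j\ge1$ the conditional mean of $|1_e-p|^j$ given the $U_i$ is at most $\min\{1,W+p\}$. Hence, for every subgraph $F$ of the union of the cycles,
\begin{equation}\label{eq:F}
E|X|\le v^{-L/2}\int\prod_{\{i,j\}\in E(F)}p\,\kappa(x_i,x_j)\,dx .
\end{equation}
In each component of the union choose one of the given cycles, and attach the other vertices to it by trees. This $F$ has $w$ edges and the integral is $O(p^w)$, which proves (a).

If the cycles coincide in pairs, then $EX$ is a product of traces $\tr D^k$ and tends to one. Suppose they do not. By passing to subsequences we may assume that $p$ is bounded away from zero or tends to zero.

In the first case we note that some edge is used only once. Indeed, if all edges were used twice, then two cycles sharing an edge would also share the next one, and so coincide. Integrating first over the two ends of this edge, with all other factors bounded, gives $|EX|\le C\|K\|\to0$.

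Let $p\to0$. By (a) we may assume $w=L/2$, so that each vertex lies on exactly two cycles. We claim that the union contains a theta graph, that is, three internally disjoint paths with common ends. If not, its blocks are the given cycles. In each component an end block has a vertex in no other block. That block is thus listed twice, and so is the whole component. This contradicts our assumption.

Let $l_1\le l_2\le l_3$ be the lengths of the three paths, so that $l_2\ge2$. The theta graph has $w'=l_1+l_2+l_3-1$ vertices, and its integral in \eqref{eq:F} is $p^{w'}\iint(p\kappa_{l_1})\kappa_{l_2}\kappa_{l_3}$. The function $p\kappa_{l_1}$ is uniformly bounded and tends to zero in $L^1$, while $\kappa_{l_2}\kappa_{l_3}$ tends to a constant in $L^1$. So the integral is $o(p^{w'})$. Using the theta graph in place of the chosen cycle of its component gives $E|X|\to0$.
\end{proof}

Let $\zeta_k\sim N(0,2k)$, $k\ge4$, be independent. Vectors such as $S^\circ$, $\mu$ and $\zeta$ have coordinates $k=4,\dots,m$ for a fixed $m$. For fixed $\rho\in(0,1)$ put
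\[
\cT=\{(x,y):|K_2(x,y)|>\rho\},\qquad\nu_n=\binom n2|\cT|,\qquad\tau_n=n^2\iint_{\cT}K_2(x,y)^2\,dx\,dy .
\]
We call two vertices $i,j$ \emph{twins} if $(U_i,U_j)\in\cT$, and write $\Xi$ for the number of such unordered pairs. Under (B) both sequences are bounded, since $\rho^2n^2|\cT|\le\tau_n\le\mu_4$.

\begin{lemma}\label{lem:twins}
Assume {\rm(A)--(C)}. Then $S^\circ\to\zeta$ in distribution. If $\nu_n\to\nu$ and $\tau_n\to\tau$, then the following also hold.

{\rm(a)} $P(\Xi=0)\to e^{-\nu}$, and $S^\circ\to\zeta$ in distribution conditionally on $\Xi=0$.

{\rm(b)} On $\{\Xi=0\}$ we have $Q-EQ=Q'-\tau+o(1)$, where $\limsup E(Q')^2\le C\rho^2$ and $C$ does not depend on $\rho$.

{\rm(c)} $\tau\le2\nu$, and $\tau\le\liminf\sum_{i:|\lambda_i|\le\eta}\lambda_i^4$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Expand $E\,S_{k_1}^\circ\cdots S_{k_r}^\circ$, put $L=\sum k_s$, and group the tuples of injections by their overlap pattern. A pattern with $w$ vertices occurs $(1+o(1))n^w$ times. It contributes zero if some vertex is used only once, so let $w\le L/2$. Write each top component as an alternating sum of the $E_Ah$. Inside the expectation, applying $E_A$ to a factor amounts to replacing its vertices outside $A$ by new ones, and this does not decrease the number of vertices. By Lemma~\ref{lem:prod}(a) the pattern contributes $O((nv)^{w-L/2})$, which tends to zero if $w<L/2$. If $w=L/2$, then by Lemma~\ref{lem:prod}(b) only the terms survive in which nothing is replaced and the cycles coincide in pairs. A $k$-cycle has $2k$ labelings, so the limits are the moments of $\zeta$.

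(a) Fix a finite set $J$, and let $S^{\circ,J}$ be the part of $S^\circ$ that avoids $J$. Conditionally on $U_J=(U_j)_{j\in J}$, two summands of $S_k^\circ$ are orthogonal unless they use the same vertices outside $J$. There are $O(n^{k-i})$ summands with $i\ge1$ vertices in $J$, and each has conditional second moment at most $Cn^{-k}v^{-i}$. To see this, note that $D_l\le C/v$ for all $l\le k$, so that $E[h^2\mid U_I]\le Cv^{-\max\{1,\#I\}}$ for $I\subset[k]$, and that $E[(E_Ah)^2\mid U_I]\le E[h^2\mid U_{A\cap I}]$. Therefore
\begin{equation}\label{eq:cond}
E\bigl[\,|S^\circ-S^{\circ,J}|^2\bigm|U_J\bigr]\le C/(nv).
\end{equation}

The sections of $\cT$ have measure at most $\sup N/(n\rho^2)=o(1/n)$. By passing to a spanning tree, the expected number of copies of a connected graph formed by twin pairs is thus $o(1)$ if the graph has at least three vertices. In $E\binom\Xi j$ only systems of $j$ disjoint pairs therefore matter. Apply \eqref{eq:cond} to the vertex set $J$ of such a system, and note that $S^{\circ,J}$ is independent of $U_J$. For bounded Lipschitz functions $f\ge0$ we obtain
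\[
E\Bigl[\binom\Xi jf(S^\circ)\Bigr]\to\frac{\nu^j}{j!}\,Ef(\zeta).
\]
The Bonferroni inequalities now give $E[f(S^\circ);\Xi=0]\to e^{-\nu}Ef(\zeta)$.

(b) The part of $Q$ that comes from twins has mean $\tau+o(1)$ and vanishes if $\Xi=0$. Let $Q'$ be the other part, centered. By \eqref{eq:var},
\[
E(Q')^2\le C\Bigl(n^2\rho^2\tr K^4+n\int N^2\Bigr)\le C\mu_4(\rho^2+\sup N).
\]

(c) The first inequality follows from $|K_2|\le1+o(1)$. For the second, write $B_2=F+F'$, where $F$ collects the eigenvalues with $|\lambda_i|>\eta$. The normalized eigenfunctions $f_i$ satisfy $\sum_i\lambda_i^4f_i(x)^2=nN(x)$ almost everywhere. By the Cauchy-Schwarz inequality, $|F|\le\eta^{-2}n\sup N=o(n)$ almost everywhere. As $|\cT|=O(n^{-2})$, we get $\sqrt{\tau_n}=\|1_{\cT}B_2\|_2\le\|F'\|_2+o(1)$, which is the claim.
\end{proof}

\begin{remark}[Twins do occur]
Take $p=1/2$ and $K(x,y)=(-1)^{\langle x,y\rangle}$ on $\mathbb F_2^d\setminus\{0\}$, along a sequence with $n^22^{-d}\to\tau>0$. Then (A)--(C) hold, $K_2(x,y)=1_{\{x=y\}}+O(2^{-d})$, and $S_4=S_4^\circ+4\Xi-\tau+o_P(1)$. Thus $ES_4\to\tau$, but on an event of limiting probability $e^{-\tau/2}$ the statistic is asymptotically $N(-\tau,8)$.
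\end{remark}

\subsection{A Gaussian testing problem}

Fix $0<\alpha\le1/2$, $0<\theta\le1$ and an even $m\ge4$. Put $\vartheta_\pm=((\pm\theta)^k)_k$ and
\[
\ell_\pm(s)=\sum_{k=4}^m\frac{(\pm\theta)^k}{2k}\,s_k,\qquad
\Lambda_m(s)=\log\frac{e^{\ell_+(s)}+e^{\ell_-(s)}}2 .
\]
Up to a constant, $\Lambda_m$ is the log-likelihood ratio of the equal mixture of the laws of $\zeta+\vartheta_\pm$ with respect to the law of $\zeta$. Define $c_m$ and $\pi_m$ by
\[
P(\Lambda_m(\zeta)>c_m)=\alpha,\qquad\pi_m=P(\Lambda_m(\zeta+\vartheta_+)>c_m).
\]
Let $\se^2$ and $\so^2$ be the sums of $\theta^{2k}/(2k)$ over the even and over the odd $k\in\{4,\dots,m\}$. With independent standard normal $X_1,X_2$, the variables $\Lambda_m(\zeta)$ and $\Lambda_m(\zeta+\vartheta_\pm)$ are distributed as
\begin{equation}\label{eq:laws}
\se X_1+\log\cosh(\so X_2)\qquad\text{and}\qquad\se^2+\se X_1+\log\cosh(\so^2+\so X_2).
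\end{equation}
Let $\pi(\theta)=\lim_{m\to\infty}\pi_m$. For $\theta<1$ this is the probability that the second variable in \eqref{eq:laws} exceeds the upper $\alpha$-quantile of the first, with
\begin{equation}\label{eq:sigmas}
\se^2=-\tfrac14\bigl(\log(1-\theta^4)+\theta^4\bigr),\qquad
\so^2=\tfrac12\bigl(\operatorname{artanh}(\theta^2)-\theta^2-\tfrac13\theta^6\bigr).
\end{equation}
Write $\Phi$ for the standard normal distribution function, $u_\alpha=\Phi^{-1}(1-\alpha)$ and $\sigma^2=\se^2+\so^2$. The Neyman-Pearson lemma, applied to the mixture and to $\vartheta_+$ alone, gives
\begin{equation}\label{eq:NP}
\Phi(\se-u_\alpha)\le\pi_m\le\Phi(\sigma-u_\alpha).
\end{equation}
Hence $\alpha<\pi(\theta)<1$ for $\theta<1$, and $\pi(1)=1$. The next lemma bounds the loss of power caused by a downward shift. Its constant matters.

\begin{lemma}\label{lem:gauss}
The function $\beta(t)=P(\Lambda_m(\zeta+\vartheta_\pm)\le c_m+t)$ satisfies $\beta(t)\le(1-\pi_m)\,e^{4t/\theta^4}$ for $t\ge0$.
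\end{lemma}

\begin{proof}
Write $\beta(0)=1-\pi_m=\Phi(z)$. By \eqref{eq:NP} and $\alpha\le1/2$ we have $z\ge-\sigma$. Passing from $\beta(0)$ to $\beta(t)$ shifts $X_1$ by $-t/\se$, so $\beta(t)\le\Phi(z+t/\se)$ by the Neyman-Pearson lemma. The normal hazard rate $\Phi'(x)/\Phi(-x)$ equals $\sqrt{2/\pi}$ at zero and has derivative $1-\var(X_1\mid X_1>x)<1$. Further, $\so\le\se$ and $\se\ge\theta^4/\sqrt8$. As $\log\Phi$ is concave,
\[
\log\frac{\beta(t)}{\beta(0)}\le\frac t{\se}\,\frac{\Phi'(\sigma)}{\Phi(-\sigma)}
\le\frac t{\se}\Bigl(\sigma+\sqrt{\frac2\pi}\Bigr)
\le\Bigl(\sqrt2+\frac4{\sqrt\pi}\Bigr)\frac t{\theta^4}\le\frac{4t}{\theta^4}.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

Fix a sequence $\omega_n\to\infty$ with $\omega_n\log n=o(n)$. It may grow arbitrarily slowly. The admissible densities and the alternatives are
\begin{align*}
\Pi_n&=\{p:\ np(1-p)\ge\omega_n\log n\},\\
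\cW_n(\theta)&=\Bigl\{W:\ p(W)\in\Pi_n,\ \ \delta(W)\ge\frac\theta4\sqrt{\frac{p(W)(1-p(W))}n}\,\Bigr\}.
\end{align*}

Our main statistic is $\Lambda_m(\hat S)$. As in the power enhancement principle of \cite{FLY}, we add a check that is asymptotically inactive under the hypothesis. Let $d_i$ be the degree of $i$ and $d_{ij}$ the number of common neighbors of $i$ and $j$. Let $M$ be the largest of
\[
\max_i\frac{|d_i/n-\hat p|}{\hat v},\qquad
\max_{i\ne j}\frac{|d_{ij}/n-\hat p^2|}{\hat v},\qquad
\max_J\frac{|\hat Z_{P_3}(J)|}{n^2},\qquad
\max_{4\le k\le m}\,\max_{J\ne\emptyset}\frac{|\hat Z_{C_k}(J)|}{n^{k/2}} .
\]
The third maximum includes $J=\emptyset$. Put $\eps_n=\omega_n^{-1/5}$. The test $\varphi_{n,m}$ accepts if $n\hat v<\frac12\omega_n\log n$. Otherwise it rejects if and only if
\[
\Lambda_m(\hat S)>c_m\qquad\text{or}\qquad\hat S_4>m\qquad\text{or}\qquad M>\eps_n .
\]

\begin{theorem}\label{thm:main}
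Let $0<\alpha\le1/2$ and $0<\theta\le1$. Let $\varphi_n=\varphi_{n,m_n}$, where the even numbers $m_n\le n$ tend to infinity sufficiently slowly.

{\rm(a)} We have $\sup_{0\le p\le1}E_p\varphi_n\to\alpha$, and $E_p\varphi_n\to\alpha$ uniformly in $p\in\Pi_n$.

{\rm(b)} With $\pi(\theta)$ given by \eqref{eq:laws} and \eqref{eq:sigmas} for $\theta<1$, and $\pi(1)=1$,
\[
\lim_{n\to\infty}\ \inf_{W\in\cW_n(\theta)}E_W\varphi_n=\pi(\theta).
\]

{\rm(c)} No test does better, even if the density is known. If $p_n\in\Pi_n$ and the tests $\tilde\varphi_n$ satisfy $\limsup E_{p_n}\tilde\varphi_n\le\alpha$, then
\[
\limsup_{n\to\infty}\ \inf_{W\in\cW_n(\theta),\ p(W)=p_n}E_W\tilde\varphi_n\le\pi(\theta).
\]
\end{theorem}

The classes $\cW_n(\theta)$ decrease in $\theta$. Uniform consistency is therefore possible if and only if $\theta\ge1$, and the test with $\theta=1$ achieves it in all these cases.

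\begin{proof}
Part (c) is trivial for $\theta=1$ and otherwise follows from Proposition~\ref{prop:least} below. For (a) and (b) it is then enough to show that, for each fixed even $m$,
\begin{gather}
\alpha\le\liminf_n\inf_{p\in\Pi_n}E_p\varphi_{n,m},\qquad\limsup_n\sup_{0\le p\le1}E_p\varphi_{n,m}\le\alpha+8/m^2,\label{eq:level}\\
\liminf_n\inf_{W\in\cW_n(\theta)}E_W\varphi_{n,m}\ge\pi_m .\label{eq:power}
\end{gather}
Indeed, these bounds then hold up to $1/m$ for all $n\ge n(m)$, and any $m_n\to\infty$ with $n(m_n)\le n$ will do.

\emph{The level.} Let $W\equiv p=p_n$. Then $n\hat v=nv+O_P(1)$. So the test accepts w.h.p.\ if $nv\le\frac14\omega_n\log n$, and its first clause is inactive w.h.p.\ if $p\in\Pi_n$. Let $nv>\frac14\omega_n\log n$. Here $K=0$, and $\hat S\to\zeta$ in distribution by Lemmas~\ref{lem:plug}, \ref{lem:exp} and~\ref{lem:twins}. As $P(\zeta_4>m)\le8/m^2$, it suffices to show that $M=O_P(\omega_n^{-1/4})$.

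By Bernstein's inequality and a union bound, the first two terms in $M$ are $O_P(\omega_n^{-1/2})$. Two summands of any $Z_H$ now have a product with non-negative mean. Hence $\sum_JEZ_H(J)^2\le CEZ_H^2$ and $\max_J|Z_H(J)|=O_P(\|Z_H\|_2)$. The expansions in Lemma~\ref{lem:plug} thus hold for the sums $\hat Z_H(J)$ as well, uniformly in $J$. Since $EZ_{P_3}^2\le2n^3$, the third term in $M$ is $O_P(n^{-1/2})$.

Finally, $\sum_{J\ne\emptyset}EZ_{C_k}(J)^4$ involves only quadruples of cycles with a common vertex, each at most $2^k$ times. A non-zero mean requires that every vertex is used at least twice, so that at most $2k-1$ vertices are covered. By Lemma~\ref{lem:prod}(a) the sum is $O(n^{2k}/(nv))$. The last term in $M$ is therefore $O_P((nv)^{-1/4})$, and \eqref{eq:level} follows.

\emph{The power.} Take $W=W_n\in\cW_n(\theta)$ along a subsequence on which the acceptance probability converges. We have to show that the limit is at most $1-\pi_m$, and we may pass to further subsequences freely. Let $p=p(W)$. By \eqref{eq:phat}, $\hat p-p=o_P(\eps_nv)$. In particular the first clause of the test can be ignored.

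\emph{Step 1: reduction to {\rm(A)}.} Call a vertex $i$ regular if $|d_i/n-p|\le\frac32\eps_nv$. W.h.p., acceptance implies that all vertices are regular. Let $R_0=\{x:|d_W(x)-p|>2\eps_nv\}$. Given $U_i=x\in R_0$, put $u=|d_W(x)-p|$. Then $d_i/n$ has mean $d_W(x)+O(1/n)$ and variance at most $(v+u)/n$. So $i$ is regular with probability at most
\[
\frac{C(v+u)}{nu^2}\le\frac C{nv\eps_n^2}\to0 .
\]
The expected number of regular vertices with $U_i\in R_0$ is thus $o(n|R_0|)$.

If $n|R_0|\to\infty$, then $(1+o_P(1))n|R_0|$ vertices have $U_i\in R_0$, and the test rejects w.h.p. If $n|R_0|$ is bounded, then w.h.p.\ acceptance implies that no $U_i$ lies in $R_0$. Up to $o(1)$ the acceptance probability is then at most that for the graphon with $R_0$ deleted. We replace $W$ by this graphon and $p$ by its density. Since $1/n=o(\sqrt{v/n})$ and $\sqrt{v/n}=o(v)$, condition (A) now holds, $nv\ge(1-o(1))\omega_n\log n$, and
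\begin{equation}\label{eq:sep}
\delta(W)\ge(\theta/4-o(1))\sqrt{v/n}.
\end{equation}

\emph{Step 2: reduction to {\rm(B)}.} If $\mu_4\to\infty$ then $b^4\le\mu_4$. By \eqref{eq:phat} and Lemmas~\ref{lem:plug} and~\ref{lem:exp}(a), $\hat S_4/\mu_4\to1$ in probability, and the test rejects w.h.p. We may therefore assume (B). Then $\hat p-p=O_P(\sqrt v/n)$.

\emph{Step 3: reduction to {\rm(C)}.} Let $R=\{x:N(x)>1/\log\omega_n\}$ and $J_0=\{i:U_i\in R\}$. We have $|R|\le\mu_4\log\omega_n/n=o(\sqrt{v/n})$, and $\#J_0\le\log^2\omega_n$ w.h.p. Delete $R$, but keep $p$ and $\hat p$. This preserves (A) and \eqref{eq:sep}. It preserves (B) because compression does not increase Schatten norms. For $x\notin R$,
\[
\|B(1_{R^c}K(x,\cdot))\|_2\le N(x)^{1/2}+b\,(|R|/v)^{1/2}\to0
\]
uniformly, so the restricted graphon satisfies (C).

The part of $\hat Z_H$ that avoids $J_0$ is $\sum_{J\subset J_0}(-1)^{\#J}\hat Z_H(J)$, where only sets with $\#J\le m$ contribute. Note that $\eps_n\log^{2m}\omega_n\to0$. If $M\le\eps_n$ and $\#J_0\le\log^2\omega_n$, then removing $J_0$ therefore changes each $\hat S_k$ by $o(1)$ and leaves $\hat Z_{P_3}=o(n^2)$. It changes each $d_{ij}$ by $o(nv)$.

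From now on $W$, $B$, $S$, $Q$, $\Xi$ and the related symbols refer to the restricted graphon and to the graph with $J_0$ removed. We apply the lemmas conditionally on $J_0$. They hold for every deterministic number $(1+o(1))n$ of vertices, and hence for $n-\#J_0$. With Lemma~\ref{lem:plug} we see that acceptance implies
\begin{equation}\label{eq:acc}
\Lambda_m(S)\le c_m+o_P(1),\qquad n^{-2}Z_{P_3}=o_P(1).
\end{equation}
By Lemma~\ref{lem:exp}(b) we may thus assume that $\|B1\|_2\to0$. Then \eqref{eq:cut} and \eqref{eq:sep} give $|\lambda_1|\ge\theta-o(1)$. We assume $\lambda_1>0$. In the other case $\vartheta_+$ is replaced by $\vartheta_-$ below.

\emph{Step 4: samples with twins.} Fix $\rho\in(0,1)$ and assume that $\nu_n\to\nu$ and $\tau_n\to\tau$. Given $U_i$ and $U_j$, the number of common neighbors of $i$ and $j$ in the reduced graph is binomial. By (A) its success probability is $p^2+vK_2(U_i,U_j)+o(v)$, and its variance is $O(nv)$. The expected number of twin pairs is bounded. By Chebyshev's inequality, w.h.p.\ all of them satisfy $|d_{ij}/n-\hat p^2|>\rho\hat v/2$. So w.h.p.\ acceptance implies $\Xi=0$.

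\emph{Step 5: samples without twins.} Let $q(x)=\sum_{k=4}^mx^k/(2k)$. Then
\[
\ell_\pm(\mu)=\sum_iq(\pm\theta\lambda_i),\qquad\ell_\pm(\vartheta_+)=q(\pm\theta^2).
\]
As $m$ is even, $q'(x)=\frac12x^3(1+x+\dots+x^{m-4})$ has the sign of $x$. Hence $q\ge0$ and $q(\pm\theta\lambda_1)\ge q(\pm\theta^2)-o(1)$. For small $\eta<\theta/2$ and $|x|\le\eta$ we also have $q(x)\ge(1-C\eta)x^4/8$. Using Lemma~\ref{lem:twins}(c) for the small eigenvalues and letting $\eta\to0$, we get
\[
\ell_\pm(\mu)\ge\ell_\pm(\vartheta_+)+\theta^4\tau/8-o(1).
\]
The coefficient of $s_4$ in $\ell_\pm$ is $\theta^4/8$. On $\{\Xi=0\}$, Lemmas~\ref{lem:exp}(b) and~\ref{lem:twins}(b) therefore give, for both signs,
\[
\ell_\pm(S)\ge\ell_\pm(S^\circ+\vartheta_+)-\theta^4\tau/8-|Q'|-o_P(1).
\]
The same inequality follows with $\Lambda_m$ in place of $\ell_\pm$. Moreover $P(|Q'|>\sqrt\rho)\le C\rho+o(1)$. By Step 4, \eqref{eq:acc} and Lemma~\ref{lem:twins}(a), the limiting acceptance probability is at most
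\[
e^{-\nu}\beta\bigl(\theta^4\tau/8+\sqrt\rho\bigr)+C\rho
\le(1-\pi_m)\exp\Bigl(-\nu+\frac\tau2+\frac{4\sqrt\rho}{\theta^4}\Bigr)+C\rho,
\]
where we used Lemma~\ref{lem:gauss}. Since $\tau\le2\nu$, letting $\rho\to0$ proves \eqref{eq:power}.
\end{proof}

\begin{remark}[Fixed cycle length]
For fixed $m$ the test is fully explicit and can be evaluated in $O(n^m)$ operations. Its guarantees are \eqref{eq:level} and \eqref{eq:power}. The proof gives no explicit growth rate for $m_n$.
\end{remark}

We now turn to fixed alternatives, where consistency can be sharpened to the optimal error exponent. Let $s(W)$ be the supremum of $|R|$ over all sets $R$ such that $W$ is almost everywhere constant on $R\times R$. If $W$ is not almost everywhere constant, then $s(W)<1$. For general large deviation results on graphon sampling see \cite{GP}.

\begin{theorem}\label{thm:HL}
For every fixed non-constant graphon $W$, the tests in Theorem~\ref{thm:main} satisfy
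\[
\lim_{n\to\infty}(1-E_W\varphi_n)^{1/n}=s(W).
\]
Any tests with $\limsup_n\sup_pE_p\tilde\varphi_n<1$ satisfy $\liminf(1-E_W\tilde\varphi_n)^{1/n}\ge s(W)$.
\end{theorem}

\begin{proof}
If $W$ is constant on $R\times R$, then with probability $|R|^n$ all $U_i$ lie in $R$, and given this $G_n$ is homogeneous. This proves the lower bounds.

Let $X$ be the adjacency matrix with $\hat p$ subtracted from each entry. If $\varphi_n$ accepts by its first clause, then $\tr X^4\le(n^2\hat v+n)^2=o(n^4)$. If it accepts otherwise, then $\tr X^4\le n^2m_n+O(n^3)=o(n^4)$. By the triangle inequality for $\|\cdot\|_{(4)}$, the density of $C_4$ in $G_n$ is then $\hat p^4+o(1)$, uniformly on the acceptance region. The density of four disjoint edges is always $\hat p^4+O(1/n)$.

Given the $U_i$, the mean of the difference of these two densities is the $U$-statistic $\Psi_n$ with kernel
\[
f(x_1,\dots,x_8)=W_{12}W_{23}W_{34}W_{41}-W_{12}W_{34}W_{56}W_{78},\qquad W_{ij}=W(x_i,x_j).
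\]
Changing one edge changes the difference by $O(n^{-2})$. For each $\eps>0$ the bounded differences inequality therefore gives, for large $n$,
\[
1-E_W\varphi_n\le P(|\Psi_n|\le\eps)+2e^{-\eps^2n^2/C}.
\]

A $U$-statistic with a bounded measurable kernel satisfies the large deviation principle at speed $n$ \cite{ES}. Here its good rate function is $I(y)=\inf\{\mathrm{KL}(\nu):\int f\,d\nu^{\otimes8}=y\}$, where $\mathrm{KL}$ is relative entropy with respect to the uniform distribution. Letting $\eps\to0$ we obtain $\limsup(1-E_W\varphi_n)^{1/n}\le e^{-I(0)}$.

Suppose that $\mathrm{KL}(\nu)<\infty$ and $\int f\,d\nu^{\otimes8}=0$. A graphon whose $C_4$-density is the fourth power of its edge density is constant \cite{CGW,Lov}. So $W$ is almost everywhere constant on $R\times R$, where $R=\{d\nu/dx>0\}$. By Jensen's inequality $\mathrm{KL}(\nu)\ge-\log|R|$, and hence $e^{-I(0)}\le s(W)$.
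\end{proof}

\section{Two parametric families}\label{sec:families}

The first family proves Theorem~\ref{thm:main}(c). Let $\psi_0,\psi_1,\dots$ be the Rademacher functions, so that the $\psi_s(U_i)$ are independent random signs. For $\theta<1$, $r\in\mathbb N$ and $p=p_n\in\Pi_n$ put
\[
W_{n,r}^\pm=p\pm\sqrt{v/n}\;B,\qquad B=\sum_{s=0}^ra_s\,\psi_s\otimes\psi_s,\qquad a_0=\theta,\quad a_1=\dots=a_r=-\theta r^{-1/3}.
\]
For large $n$ these are block graphons with density $p$. With $R=\{\psi_0=1\}$ and any constant $p'$, the integrals of $W_{n,r}^\pm-p'$ over $R\times R$ and $R\times R^c$ differ by $\frac\theta2\sqrt{v/n}$ in absolute value. Hence $W_{n,r}^\pm\in\cW_n(\theta)$. The traces of the powers of $B$ are
\[
\mu_k=\theta^k\bigl(1+(-1)^kr^{1-k/3}\bigr).
\]
That eigenvalues of opposite signs can cancel the signal of triangles is known \cite{JKL,Dan}. Here $\mu_3=0$, and the cancellation has a vanishing effect on all longer cycles as $r\to\infty$. This is why triangles are absent from our test.

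The following proof uses the second moment method with cycle counts \cite{Jan,MNS,Ban}, together with conditioning on typical labels and a subgaussian bound as in \cite{BMNN,PWBM}.

\begin{proposition}\label{prop:least}
If $\limsup E_{p_n}\tilde\varphi_n\le\alpha$, then
\[
\limsup_{r\to\infty}\,\limsup_{n\to\infty}\ \tfrac12\bigl(E_{W_{n,r}^+}\tilde\varphi_n+E_{W_{n,r}^-}\tilde\varphi_n\bigr)\le\pi(\theta).
\]
\end{proposition}

\begin{proof}
Fix $r$ and a number $1<\kappa<1/\theta$. Let $\Omega_n$ be the set of $u\in[0,1]^n$ for which the matrix $(n^{-1}\sum_i\psi_s(u_i)\psi_t(u_i))_{s,t\le r}$ has norm at most $\kappa$. Then $|\Omega_n|\to1$. Put
\[
L_n^\pm=\int_{\Omega_n}\prod_{i<j}\bigl(1\pm n^{-1/2}B(u_i,u_j)\,\xi_{\{i,j\}}\bigr)\,du .
\]
Under $\mathrm{ER}(n,p)$, the Erd\H os-R\'enyi law, this differs from the likelihood ratio by $o(1)$ in $L^1$. With an independent copy $U'$ of $U=(U_1,\dots,U_n)$,
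\[
E_p(L_n^\pm)^2=E\Bigl[\prod_{i<j}\Bigl(1+\frac{B(U_i,U_j)B(U_i',U_j')}n\Bigr);\ U,U'\in\Omega_n\Bigr].
\]
Let $V_{st}=n^{-1/2}\sum_i\psi_s(U_i)\psi_t(U_i')$. The vector $V$ is asymptotically standard normal. By a Taylor expansion and the law of large numbers, the logarithm of the product is
\[
\tfrac12\sum_{s,t}a_sa_tV_{st}^2-\tfrac12\mu_1^2-\tfrac14\mu_2^2+o_P(1).
\]
By $1+x\le e^x$ the product is at most $\exp(\theta^2|V|^2/2)$. For $U\in\Omega_n$, the inequality $\cosh x\le e^{x^2/2}$ gives $E[e^{\langle z,V\rangle}\mid U]\le e^{\kappa|z|^2/2}$. Integrating over a centered normal $z$ with covariance $\kappa\theta^2$ times the identity, we get
\[
E\bigl[e^{\kappa\theta^2|V|^2/2}\bigm|U\bigr]\le(1-\kappa^2\theta^2)^{-(r+1)^2/2}.
\]
The restricted products are thus uniformly integrable. As $\mu_3=0$, it follows that
\begin{equation}\label{eq:second}
E_p(L_n^\pm)^2\to e^{-\mu_1^2/2-\mu_2^2/4}\prod_{s,t}(1-a_sa_t)^{-1/2}=\exp\sum_{k\ge4}\frac{\mu_k^2}{2k}.
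\end{equation}

Let $\mu_k^\pm=(\pm1)^k\mu_k$ and $L^\pm=\exp\sum_{k\ge4}(\mu_k^\pm\zeta_k-\mu_k^2/2)/(2k)$. This is the likelihood ratio for the shift of the infinite sequence $(\zeta_k)$ by $\mu^\pm$, and $E(L^\pm)^2$ is the limit in \eqref{eq:second}. The graphons $W_{n,r}^\pm$ satisfy (A)--(C), and $\var(Q)\to0$ since $K_2=O(1/n)$. By Lemmas~\ref{lem:exp} and~\ref{lem:twins}, $S\to\zeta+\mu^\pm$ in distribution under $W_{n,r}^\pm$. For every bounded continuous function $f$ of finitely many coordinates we therefore have $E_p[L_n^\pm f(S)]\to E[L^\pm f(\zeta)]$, and so
\[
E_p\bigl(L_n^\pm-f(S)\bigr)^2\to E\bigl(L^\pm-f(\zeta)\bigr)^2 .
\]
For each sign the right side can be made arbitrarily small. Hence $(L_n^+,L_n^-)\to(L^+,L^-)$ in distribution, with bounded second moments.

Write $\bar L_n$ and $\bar L$ for the averages over the two signs. For $y>0$ we have $\tilde\varphi_n\bar L_n\le y\tilde\varphi_n+(\bar L_n-y)_+$. The inner upper limit in the assertion is thus at most $y\alpha+E(\bar L-y)_+$. As $r\to\infty$ we have $\sum_{k\ge4}(\mu_k-\theta^k)^2/(2k)\to0$, so $\bar L$ converges in $L^1$ to the likelihood ratio $L^*$ of the equal mixture of the shifts $((\pm\theta)^k)_{k\ge4}$. If $y$ is the upper $\alpha$-quantile of $L^*$, then $y\alpha+E(L^*-y)_+=E[L^*;L^*>y]=\pi(\theta)$.
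\end{proof}

The second family is the symmetric two-block model $W=p+\lambda\,\psi_0\otimes\psi_0$, for which $\delta(W)=|\lambda|/4$. We use it to evaluate the test in \cite[Theorem 4]{Gr}. With $t(C_4,G_n)$ the injective density of $C_4$, that test rejects if
\[
T_{3,n}=\frac{n^{3/2}\bigl(t(C_4,G_n)-\hat p^4\bigr)}{4\sqrt2\,\hat p^3(1-\hat p)}>u_\alpha .
\]

\begin{proposition}\label{prop:T3}
For fixed $p\in(0,1)$ and $\lambda=\lambda_n=o(n^{-3/8})$ we have $P(T_{3,n}>u_\alpha)\to\alpha$.
\end{proposition}

\begin{proof}
Here $K1=0$, so $\hat p-p=O_P(1/n)$. Expanding $1_e=p+\sqrt v\,\xi_e$ gives
\[
t(C_4,G_n)-\hat p^4=\frac{4p^2v\,Z_{P_3}}{n(n-1)(n-2)}+O(n^{-4})\bigl(|Z_{2P_2}|+|Z_{P_4}|+|Z_{C_4}|\bigr)+O_P(n^{-2}),
\]
where $2P_2$ consists of two disjoint edges. For each of these graphs, $E_Ah_H=0$ if a leaf lies outside $A$. Otherwise $|E_Ah_H|\le C|\lambda|^j$, where $j$ is the number of edges not contained in $A$. For the three graphs with four vertices, \eqref{eq:var} gives
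\[
EZ_H^2\le C(n^8\lambda^8+n^6\lambda^6+n^5\lambda^4+n^4)=o(n^5).
\]
Let $Z_{P_3}^0$ belong to the homogeneous graph built from the same variables $Y_e$. Applying \eqref{eq:var} to the difference of the kernels gives $E(Z_{P_3}-Z_{P_3}^0)^2\le C(n^4\lambda^4+n^3|\lambda|)=o(n^3)$. So $T_{3,n}$ differs by $o_P(1)$ from its value in the homogeneous graph, which is asymptotically standard normal by \cite[Theorem 4]{Gr}.
\end{proof}

Thus $T_{3,n}$ guarantees no more than its level on $\cW_n(\theta)$, even if $\theta$ grows at any rate $o(n^{1/8})$. The signed four-cycle test based on $\hat S_4$, studied in \cite{CK}, works on the right scale. For $\lambda=\theta\sqrt{v/n}$ our lemmas give it the limiting power $\Phi(\theta^4/\sqrt8-u_\alpha)$. At $\theta=1$ and $\alpha=0.05$ this is less than $0.1$, whereas the power of $\varphi_n$ tends to one on all of $\cW_n(1)$.

The optimal power against the single two-block alternative with $\theta<1$ is $\Phi((\theta^6/6+\sigma^2)^{1/2}-u_\alpha)$, with $\sigma^2=\se^2+\so^2$ from \eqref{eq:sigmas}; see \cite{Ban,BM}. By \eqref{eq:NP} this is strictly larger than $\pi(\theta)$. The two-block model therefore locates the detection boundary, but is not least favorable below it.

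\section{Conclusion and outlook}

In the proof of Theorem~\ref{thm:main} the role of the quasirandomness inequality is played by $\tr q(\pm\theta B)\ge q(\pm\theta\lambda_1)$. It says that further structure in the graphon cannot reduce the mean signal in the two weighted sums of cycle counts. Twins are the only obstacle to passing from means to distributions that survives our reductions, and they do not lower the maximin power.

Several points remain open. We used $\alpha\le1/2$ in Lemma~\ref{lem:gauss}, and we do not know the answer for levels close to one. The condition $np(1-p)/\log n\to\infty$ enters through the concentration of degrees and codegrees, and sparser graphs will need a different reduction. The thresholds for $\hat S_4$ and $M$ were chosen for the asymptotics, and would have to be calibrated before the test is used on graphs of moderate size.

\begin{thebibliography}{99}

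\bibitem{Ban} {\sc Banerjee, D.} (2018) Contiguity and non-reconstruction results for planted partition models: the dense case. {\em Electron. J. Probab.} 23, no.~18.

\bibitem{BM} {\sc Banerjee, D., Ma, Z.} (2017) Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305.

\bibitem{BMNN} {\sc Banks, J., Moore, C., Neeman, J., Netrapalli, P.} (2016) Information-theoretic thresholds for community detection in sparse networks. {\em Proc. 29th Conference on Learning Theory}, 383--416.

\bibitem{CK} {\sc Cammarata, L., Ke, Z.T.} (2022) Power enhancement and phase transitions for global testing of the mixed membership stochastic block model. arXiv:2204.11109.

\bibitem{CDB} {\sc Chatterjee, A., Dan, S., Bhattacharya, B.B.} (2024) Higher-order graphon theory: fluctuations, degeneracies, and inference. arXiv:2404.13822.

\bibitem{CGW} {\sc Chung, F.R.K., Graham, R.L., Wilson, R.M.} (1989) Quasi-random graphs. {\em Combinatorica} 9, 345--362.

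\bibitem{Dan} {\sc Dan, S.} (2026) Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

\bibitem{ES} {\sc Eichelsbacher, P., Schmock, U.} (2002) Large deviations of $U$-empirical measures in strong topologies and applications. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 779--797.

\bibitem{FLY} {\sc Fan, J., Liao, Y., Yao, J.} (2015) Power enhancement in high-dimensional cross-sectional tests. {\em Econometrica} 83, 1497--1541.

\bibitem{FR} {\sc Fang, X., R\"ollin, A.} (2015) Rates of convergence for multivariate normal approximation with applications to dense graphs and doubly indexed permutation statistics. {\em Bernoulli} 21, 2157--2189.

\bibitem{GP} {\sc Greb\'ik, J., Pikhurko, O.} (2023) Large deviation principles for graphon sampling. Preprint.

\bibitem{Gr} {\sc Gr\"ubel, R.} (2026) Tests of graph homogeneity, subgraph counts, and quasirandomness. arXiv:2609.02214.

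\bibitem{Jan} {\sc Janson, S.} (1995) Random regular graphs: asymptotic distributions and contiguity. {\em Combin. Probab. Comput.} 4, 369--405.

\bibitem{JanG} {\sc Janson, S.} (1997) {\em Gaussian Hilbert spaces.} Cambridge University Press, Cambridge.

\bibitem{JKL} {\sc Jin, J., Ke, Z.T., Luo, S.} (2021) Optimal adaptivity of signed-polygon statistics for network testing. {\em Ann. Statist.} 49, 3408--3433.

\bibitem{KR} {\sc Kaur, G., R\"ollin, A.} (2021) Higher-order fluctuations in dense random graph models. {\em Electron. J. Probab.} 26, no.~139.

\bibitem{Lov} {\sc Lov\'asz, L.} (2012) {\em Large networks and graph limits.} American Mathematical Society, Providence.

\bibitem{MNS} {\sc Mossel, E., Neeman, J., Sly, A.} (2015) Reconstruction and estimation in the planted partition model. {\em Probab. Theory Related Fields} 162, 431--461.

\bibitem{PWBM} {\sc Perry, A., Wein, A.S., Bandeira, A.S., Moitra, A.} (2018) Optimality and sub-optimality of PCA I: spiked random matrix models. {\em Ann. Statist.} 46, 2416--2451.

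\end{thebibliography}

\end{document}
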